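# A short proof of the network flow theorem for foldable and standard containers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Myung and Moon showed that a multi-port, multi-period planning problem with standard and foldable containers can be solved as a single commodity minimum cost flow problem. Their model has known supplies and demands, constant nonnegative unit costs, and no vessel capacities. This note reproves their result, for the same model and network, by one invertible affine substitution. The substitution identifies each feasible flow with a container plan together with one extra number per port and period, which ranges over an interval. Both of their theorems follow by taking the upper end of each interval.

*Keywords:* Foldable container; Empty container repositioning; Minimum cost flow; Change of variables

## 1. Introduction

This note concerns a shipping company that must provide empty containers at several ports over several periods. It can buy containers, store them, or move them between ports, and it seeks the cheapest plan that meets all demand. Standard and foldable containers serve the demand equally well. Foldable ones take less space, but each folding or unfolding has a price. Since the two types share the demand, the problem appears to involve two commodities.

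Table 1 lists some related studies. Myung and Moon [3] showed that, without vessel capacities, one commodity suffices. They constructed a network and proved that its *efficient* flows correspond one-to-one to the feasible plans, with equal costs, and that some minimum cost flow is efficient. The later studies [4,7] treat different models, and the proof in [3] is the only earlier proof of these two theorems known to us.

**Table 1.** Related studies of foldable containers.

| Paper | Setting | Method |
|---|---|---|
| Shintani et al. [6] | Hinterland transport | Integer programming |
| Moon et al. [2] | Seaports, with vessel capacities | Integer programming and heuristics |
| Myung and Moon [3] | Seaports, without vessel capacities | Minimum cost flow |
| Wang et al. [7] | Choice of ship type | Revised network simplex algorithm |
| Myung et al. [4] | Refined assumptions on supply | Heuristic |
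| This note | As in [3] | Affine substitution in the network of [3] |

The proof in [3] passes from efficient flows to plans by distinguishing which of two opposite arcs is used. It then checks the converse construction, and it handles the remaining flows by a cancellation argument. These steps are separate because the passage from plans to flows is only piecewise linear and reaches only the efficient flows. The same is true of the textbook device of splitting a quantity into its positive and negative parts.

We instead introduce the number $r$ of supplied foldable containers that go straight to the demand without being folded. With this extra coordinate, the correspondence is affine and covers all feasible flows. No case distinction or separate converse is needed, and both theorems can be read from one cost formula.

The model, the network, and the two theorems are due to Myung and Moon. The ingredients of the substitution are also classical. Replacing the flow on an arc by its unused capacity is the arc reversal transformation [1, Section 2.4], and the identity $[a-b]^+=a-\min\{a,b\}$ is familiar from the newsvendor problem. Our contribution is to combine them so as to simplify an already short proof.

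Section 2 states the problem, Section 3 gives the network and the proofs, and Section 4 concludes.

## 2. Problem definition and model formulation

Let $P=\{1,\dots,n_p\}$ be the ports and $T=\{1,\dots,n_t\}$ the periods. The index $k\in\{S,F\}$ denotes the container type, standard or foldable. The parameters are:

- $W_{it}^k$: supply of type $k$ at port $i$ in period $t$
- $D_{it}$: demand at port $i$ in period $t$
- $\tau_{ij}$: travel time from port $i$ to port $j$
- $A_i^k$, $H_i^k$: unit purchasing and storage costs at port $i$
- $C_{ij}^k$: unit cost of repositioning from port $i$ to port $j$
- $L_i^F$, $L_i^U$: unit folding and unfolding costs at port $i$.

All parameters are nonnegative, and the supplies, demands, and travel times are integers. The decision variables, for type $k$ at port $i$ in period $t$, are:

- $x_{it}^k$: containers assigned to the demand
- $y_{it}^k$: containers bought
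- $I_{it}^k$: containers in stock at the end of the period
- $f_{ijt}^k$: containers sent to port $j\ne i$.

We put $I_{i0}^k=0$. Shipments depart and arrive within the horizon, and any other shipment term is read as zero. The net number of containers taken away by storage, repositioning, and purchasing is

$$
N_{it}^k=I_{it}^k-I_{i,t-1}^k+\sum_{j\ne i}\bigl(f_{ijt}^k-f_{j,i,t-\tau_{ji}}^k\bigr)-y_{it}^k,
$$

and the total cost of these three activities is

$$
G=\sum_{i,t,k}\Bigl(A_i^ky_{it}^k+H_i^kI_{it}^k+\sum_{j\ne i}C_{ij}^kf_{ijt}^k\Bigr).
$$

A *feasible solution* assigns nonnegative integers to the variables so that, for all $i\in P$ and $t\in T$,

$$x_{it}^S+x_{it}^F=D_{it},\tag{1}$$

$$N_{it}^S+x_{it}^S=W_{it}^S,\tag{2}$$

$$N_{it}^F+x_{it}^F=W_{it}^F.\tag{3}$$

Foldable containers are supplied and used unfolded, and they are bought, stored, and shipped folded. With $[a]^+=\max\{a,0\}$, the cost of a solution is

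$$
G+\sum_{i,t}\Bigl(L_i^F\,[W_{it}^F-x_{it}^F]^++L_i^U\,[x_{it}^F-W_{it}^F]^+\Bigr).\tag{4}
$$

The *container planning problem* (CPP) of [3] asks for a feasible solution that minimizes (4).

## 3. Network flow model

The network of [3] has three nodes $(i,t,S)$, $(i,t)$, and $(i,t,F)$ for each port and period. Their required net flows, meaning outflow minus inflow, are $W_{it}^S$, $W_{it}^F-D_{it}$, and $0$, respectively. One further node, called $0$, has the requirement that makes all requirements sum to zero. Table 2 lists the arcs and names their flows.

**Table 2.** Arcs of the network. Here $(i,n_t+1,k)$ stands for node $0$.

| Activity | Arc | Flow | Unit cost | Capacity |
|---|---|---|---|---|
| Purchasing | $0\to(i,t,k)$ | $y_{it}^k$ | $A_i^k$ | $\infty$ |
| Storage | $(i,t,k)\to(i,t+1,k)$ | $I_{it}^k$ | $H_i^k$ | $\infty$ |
| Repositioning | $(i,t,k)\to(j,t+\tau_{ij},k)$ | $f_{ijt}^k$ | $C_{ij}^k$ | $\infty$ |
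| Standard use | $(i,t,S)\to(i,t)$ | $x_{it}^S$ | $0$ | $\infty$ |
| Folding | $(i,t)\to(i,t,F)$ | $u_{it}$ | $L_i^F$ | $W_{it}^F$ |
| Unfolding | $(i,t,F)\to(i,t)$ | $v_{it}$ | $L_i^U$ | $\infty$ |

A flow is *feasible* if it is nonnegative, respects the capacities, and meets all net flow requirements. A feasible flow is *efficient* if $\min\{u_{it},v_{it}\}=0$ for all $i,t$. We take flows to be integral, to match the variables of the CPP. The proofs apply equally to real flows and the continuous relaxation of the CPP.

From now on we omit the subscripts $i,t$. The requirements at $(i,t)$, $(i,t,S)$, and $(i,t,F)$ are

$$
u-v-x^S=W^F-D,\qquad N^S+x^S=W^S,\qquad N^F-(u-v)=0.\tag{5}
$$

The requirement at node $0$ follows from these, because the net flows in any network sum to zero.

**Theorem 1.** *There is a cost-preserving bijection between the efficient flows of the network and the feasible solutions of the CPP.*

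**Proof.** For each port and period, replace the coordinates $(u,v)$ by $(x^F,r)$, where

$$
u=W^F-r,\qquad v=x^F-r.\tag{6}
$$

This is a bijection of $\mathbb Z^2$, with inverse $r=W^F-u$, $x^F=W^F-u+v$. Since $u-v=W^F-x^F$, Eqs. (5) become (1), (2), and (3). The bounds $u\le W^F$, $u\ge0$, and $v\ge0$ become

$$
0\le r\le\min\{W^F,x^F\},\tag{7}
$$

and this interval is nonempty exactly when $x^F\ge0$. Thus a feasible flow is precisely a feasible solution of the CPP together with a choice of each $r$ in (7). Its cost is

$$
G+\sum_{i,t}\Bigl(L^F(W^F-r)+L^U(x^F-r)\Bigr).\tag{8}
$$

By (6), the flow is efficient exactly when each $r$ equals $\min\{W^F,x^F\}$. Each feasible solution therefore has exactly one efficient flow. For that flow, (8) equals (4), since $a-\min\{a,b\}=[a-b]^+$. $\square$

**Theorem 2.** *Some minimum cost flow of the network is efficient.*

**Proof.** A minimum cost flow exists, since the arc costs are nonnegative and the CPP is feasible: buy standard containers for all demand and store all supply. The cost (8) is nonincreasing in each $r$, so the minimum is attained with each $r$ at the upper end of (7), that is, by an efficient flow. $\square$

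To obtain an algorithm we use, as in [3], the classical theorem on minimum cost flows. In a feasible network with nonnegative costs, integer requirements, and integer or infinite capacities, the minimum cost over real flows is attained by an integral flow, and such a flow can be found in strongly polynomial time [1,5].

Compute such a flow in the above network, which has $3n_pn_t+1$ nodes and $O(n_p^2n_t)$ arcs. Keep its values of $x^S$, $y$, $I$, and $f$, and put $x^F=D-x^S$. Raising each $r$ to its upper bound leaves this solution unchanged and gives an efficient minimum cost flow. By Theorem 1 the solution is optimal, so the CPP is solved in strongly polynomial time by one minimum cost flow computation.

## 4. Conclusions

The substitution (6) turns the network constraints of Myung and Moon into the constraints of the CPP together with the intervals (7), and both of their theorems follow from this description. It also accounts for the flows that are not efficient. Subtracting (4) from (8), the cost of any feasible flow exceeds that of its solution by exactly

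$$
\sum_{i,t}\bigl(L_i^F+L_i^U\bigr)\bigl(\min\{W_{it}^F,x_{it}^F\}-r_{it}\bigr).
$$

In particular, if $L_i^F+L_i^U>0$ at every port, then every minimum cost flow is efficient.
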